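# The minimax rate for average treatment effect estimation with discrete adjustment and rank preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ observations on a binary treatment, an outcome in $[0,1]$, and a confounder with $d$ levels of arbitrary unknown masses, under conditional exchangeability and fixed overlap. Suppose that treatment transforms the outcome distribution in every cell by the same unknown continuous, strictly increasing function. Cell effects may then differ by amounts of order one. This paper shows that the minimax mean-squared error for the average treatment effect has order

$$
\min\Big\{1,\ \frac1n+z\sqrt{\log(e+1/z)}\Big\},\qquad z=\frac{d\sqrt{\log(en)}}{n^2},
$$

for all $n$ and $d$, with constants depending only on the overlap level. Uniformly consistent estimation is therefore possible exactly when $d=o(n^2/\sqrt{\log n})$, compared with $d=o(n\log n)$ without the restriction. The parametric rate is attainable exactly when $d=O(n/\log n)$. The same rate holds for a counterfactual distribution function at a point, with no boundedness or moment condition. The upper bound is attained by a rank-based estimator that uses $d$ and the overlap level. No claim of computational efficiency is made.

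## 1 Introduction

When a discrete confounder has many more levels than there are observations, few cells contain both a treated unit and a control. Some assumption must carry the information in those cells to the rest of the population. Without one, consistent estimation of the average treatment effect requires $d=o(n\log n)$. If all cells have the same mean effect, $d=o(n^2)$ suffices [Zeng et al., 2024]. CausalSmith [2026] connects these cases through a bound on the spread of the cell effects, and shows that any fixed positive bound returns the problem to the unrestricted order.

The gain thus appears to require effects that are nearly constant on the additive scale. That is a demanding assumption. A program that raises wealth by ten percent has very different additive effects in rich and poor cells. The real-valued outcomes in CausalSmith [2026] permit a form of homogeneity that refers to no scale:

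$$Y(1)=h(Y(0))\quad\text{for an unknown increasing function }h .$$

This is rank preservation. It contains additive effects, proportional effects, and effects that are additive after any unknown monotone change of scale.

This paper determines the minimax risk under this assumption. With $L=\log(en)$, put

$$
z=z_{n,d}=\frac{d\sqrt L}{n^2},\qquad
\rho_{n,d}=\min\Big\{1,\ \frac1n+z\sqrt{\log(e+1/z)}\Big\}.
$$

For outcomes in $[0,1]$ and fixed overlap, the minimax mean-squared error has order $\rho_{n,d}$ for every $n$ and $d$. In particular, it has order $1/n+d\log n/n^2$ when $d\le n^{2-\gamma}$ for a fixed $\gamma>0$. The consistency threshold is $n^2/\sqrt{\log n}$. Leaving the whole function $h$ unknown therefore costs at most one logarithm relative to a constant effect, and the exact cost is identified.

The difficulty comes from the unknown cell masses. Within-cell treated–control pairs are the source of information about $h$. Cells with negligible total mass can supply almost all of the pairs, and a single pair does not reveal which kind of cell produced it. The proof uses two properties of the mean measure of the pairs: it is symmetric about the graph of $h$, and it is positive semidefinite. If two transformations both fit the data, composing their reflections shows that this measure is nearly invariant under a slide of the plane. Positivity then limits how much population mass can lie between the two transformations.

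**Theorem map.** Lemma 1 is the deterministic consequence of near-invariance. Proposition 1 converts it into a test in which errors from $m$ scales accumulate as $\sqrt m$ instead of $m$. Theorem 1 is the upper bound and Theorem 2 is the lower bound. Theorem 3 combines them. Corollary 1 shows that the consistency threshold is the same for unbounded outcomes with bounded conditional means and variances. Proofs are in the appendices.

## 2 Related work

Zeng et al. [2024] introduced the minimax problem with a growing discrete confounder. They proved the unrestricted lower bound and analyzed a collision estimator under a constant effect. A matching unrestricted upper bound for binary outcomes is reported by Tan and Syrgkanis [2026]. CausalSmith [2026], the starting point of this paper, treats real outcomes and a known heterogeneity radius. The table compares the endpoints of that analysis with the present result, for bounded outcomes and fixed overlap.

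| Restriction | Order of minimax risk | Consistency | Parametric rate |
|---|---|---|---|
| None | $n^{-1}+\min\{1,d^2/(nL)^2\}$ | $d=o(n\log n)$ | $d=O(\sqrt n\log n)$ |
| Constant mean effect | $n^{-1}+\min\{1,d/n^2\}$ | $d=o(n^2)$ | $d=O(n)$ |
| Rank preservation (this paper) | $\rho_{n,d}$ | $d=o(n^2/\sqrt{\log n})$ | $d=O(n/\log n)$ |

The last two classes are not nested. The last contains laws with heterogeneity radius bounded away from zero. For example, $h(y)=y/2$ gives cell effects $-E[Y(0)\mid X=k]/2$. Bounds on the size or variance of additive effects are also studied by de Chaisemartin [2021] and Kwon and Sun [2025].

Describing a treatment by a monotone map goes back at least to the shift function of Doksum [1974]. Related restrictions appear in Heckman et al. [1997], in the dilated effects of Rosenbaum [1999], and in the changes-in-changes model of Athey and Imbens [2006]. Athey et al. [2023] study efficient estimation in randomized experiments when the map is parametric. I know of no earlier minimax result for an unknown map with a growing number of confounder cells.

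Several tools used below are standard: the Efron–Stein inequality [Boucheron et al., 2013], maximal inequalities for Vapnik–Chervonenkis classes [van der Vaart and Wellner, 1996], and fuzzy hypotheses [Tsybakov, 2009]. The combination of medians at several confidence levels follows Devroye et al. [2016]. Lemma 1 is an approximate form of the convexity properties of positive semidefinite Hankel matrices. The lower bound uses the logarithmic cutoff familiar from the capacity of a point in the planar lattice [Lyons and Peres, 2016].

## 3 Setup and assumptions

The data are $n$ independent copies of $(X,A,Y)$, with $X\in\{1,\dots,d\}$, $A\in\{0,1\}$ and $Y\in\mathbb R$. Write $p_k=P(X=k)$ and $\pi_k=P(A=1\mid X=k)$, and let $F_k$ be the law of $Y(0)$ given $X=k$. A *transformation* is an increasing homeomorphism of $\mathbb R$. Constants $c,C$ are absolute unless a subscript indicates a dependence, and may change from line to line.

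**Assumption 1 (Consistency and exchangeability).** $Y=Y(A)$ and $(Y(0),Y(1))\perp A\mid X$.

**Assumption 2 (Fixed overlap).** For some $\epsilon\in(0,1/2)$, $\epsilon\le\pi_k\le1-\epsilon$ whenever $p_k>0$.

**Assumption 3 (Rank preservation).** There is a transformation $h$ such that, whenever $p_k>0$, the law of $Y(1)$ given $X=k$ is the image of $F_k$ under $h$.

Assumption 3 holds if $Y(1)=h(Y(0))$, but it restricts only conditional distributions. No smoothness is imposed on $h$ or on the $F_k$, and atoms are allowed.

**Definition 1 (Model class).** A *candidate* is a tuple $P=(p,\pi,(F_k),h)$ describing a law that satisfies Assumptions 1 to 3. The set of candidates is $\mathcal P_{d,\epsilon}$. The subset with $Y(0),Y(1)\in[0,1]$ is $\mathcal P^{[0,1]}_{d,\epsilon}$.

**Definition 2 (Targets and risks).** Let $G_a(t)=P(Y(a)\le t)$ and $\tau=E[Y(1)-Y(0)]$. Put

$$
\mathsf R_{n,d,\epsilon}=\inf_{\hat\tau}\sup_{P\in\mathcal P^{[0,1]}_{d,\epsilon}}E(\hat\tau-\tau)^2,\qquad
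\mathsf R^{a,t}_{n,d,\epsilon}=\inf_{\hat G}\sup_{P\in\mathcal P_{d,\epsilon}}E\{\hat G-G_a(t)\}^2 .
$$

## 4 Estimators and upper bounds

Fix $t$. It suffices to estimate $G_0(t)$, because the model is symmetric in the two arms.

### 4.1 The pair measure

Take three consecutive subsamples with independent Poisson$(n/6)$ sizes. For the analysis, extend the data to an infinite sequence; the event that more than $n$ records are needed has probability at most $e^{-cn}$. In each subsample the cells are independent, and cell $k$ has Poisson arm counts $N_{0k},N_{1k}$ with total mean $\lambda_k=np_k/6$.

In every cell containing both arms, form the point (first control outcome, first treated outcome) in $\mathbb R^2$. Let $\omega_1,\omega_2,\omega_3$ be the counting measures of these points in the three subsamples. Let $\mu$ be their common mean measure, whose mass is at most $n$. With $w_k=P(N_{0k}>0,N_{1k}>0)$, define for each interval $I$

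$$V(I)=\big(\sqrt{w_k}\,F_k(I)\big)_{k\le d},\qquad |I|=\|V(I)\|_2 .$$

Then $|I|$ is monotone and subadditive in $I$, and

$$\mu(I\times hI')=\langle V(I),V(I')\rangle. \tag{1}$$

For a unit vector $\mathbf e$ with nonnegative coordinates, write $\mathbf e(I)=\langle\mathbf e,V(I)\rangle\le|I|$.

A *rectangle* is a product of two intervals. For a transformation $g$, let $R_g(x,y)=(g^{-1}y,gx)$. This reflection maps rectangles to rectangles and maps $K\times gK$ onto itself. The law of every pair is invariant under $R_h$.

An interval $(u,v]$ is *anchored at $x$* if $u\le x\le v$. The *window* $W_x(r)$ is the union of all intervals $K$ anchored at $x$ with $|K|\le r$. It is an interval. Its parts on the two sides of $x$ each have norm at most $r$, so $|W_x(r)|\le2r$.

For a measure $\nu$ and a rectangle $Q_*$, measure the asymmetry of $\nu$ about $g$ by

$$\delta_{g,x}(\nu;Q_*)=\sup|\nu(Q)-\nu(R_gQ)| .$$

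The supremum is over rectangles $Q\subset K\times gK\subset Q_*$ with $K$ anchored at $x$, and is zero if there are none. Finally, for integers $m\ge1$ and $j\ge0$, let

$$\beta_j^m=\min\{1,2^{-(j-m)/4}\},\qquad\text{so that}\quad \sum_{j\ge0}\beta_j^m\le Cm .$$

### 4.2 A stability lemma

Apply $h^{-1}$ to the treated outcomes, so that $h$ becomes the identity. Let $g$ be a transformation with $gx\ne x$, and let $\Gamma$ be the half-open interval between $x$ and $gx$. For integer $u$, put $t_u=g^ux$ if $gx>x$, and $t_u=g^{-u}x$ otherwise. Write $I(u,v)=(t_u,t_v]$. Thus $\Gamma$ is $I(0,1)$ or $I(-1,0)$. Define

$$
\delta(r)=\delta_{g,x}\big(\mu;W_x(r)^2\big),\qquad
\mathcal C_{s,m}(g,x)=\sum_{j\ge0}\beta_j^m\,\frac{\delta(2^js)}{2^js}.
$$

**Lemma 1 (Stability).** *For each $\kappa\ge1$ there are $c_\kappa,C_\kappa>0$ with the following property. Suppose that $s>0$, $s\le|\Gamma|\le\kappa s$ and $\mathcal C:=\mathcal C_{s,m}(g,x)\le c_\kappa s$. Then for $N=2,4,\dots,2^m$ and every nonnegative unit vector $\mathbf e$,*

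$$
\frac{sN}2\le|I(-N,N)|\le C_\kappa sN,\qquad
\mathbf e(\Gamma)\le C_\kappa\sqrt{s\,\mathcal C}+\frac{\mathbf e(I(-2N,2N))}{N}.
$$

For a transformation that fits the data, each term of $\mathcal C$ is of order one, so $\mathcal C$ is of order $m$. The sharp rate needs $\sqrt m$ in its place. The next test supplies this.

### 4.3 The scale test

Let $\kappa_0$ be the absolute constant fixed in Appendix B.2.

**Algorithm 1 (Scale test with parameters $s,m,\Delta$).** Let $\ell$ be the least power of two with $\ell\ge\max\{4,m,\sqrt L/s\}$. Put $q=\ell s/2$, $r_j=2^jq$ and $m_0=2+\log_2\ell$.

1. For $\xi,\xi'\in\mathbb R^2$, let $B$ be the smallest closed rectangle containing both points. For a sequence $\mathbf Q=(Q_j)_{j\ge0}$ of possibly empty rectangles, let
$$
\Phi(\mathbf Q)=\min\Big\{\ell\Delta,\ \inf_{(g,x):\,(x,gx)\in B}\sum_j\beta_j^m\frac{\delta_{g,x}(\omega_1;Q_j)}{r_j}\Big\}
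-\sum_j\beta_j^m\frac{\{\omega_1(Q_j)-4(1+\kappa_0)^2r_j^2\}_+}{r_j}.
$$
Set $\Psi(\xi,\xi')=\sup_{\mathbf Q}\Phi(\mathbf Q)/(\ell\Delta)\in[0,1]$.

2. For a candidate $P$, let $\psi_P=E_P\Psi$, and define
$$\hat\nu(Q)=\iint_{Q\times Q}\Psi\,d\omega_2\,d\omega_3,\qquad \nu_P(Q)=\iint_{Q\times Q}\psi_P\,d\mu\,d\mu .$$
Let $\mathcal W_P(r)=W_t(r)\times hW_t(r)$ and $D_P(r)=\sup_{Q\subset\mathcal W_P(r)}|\omega_2(Q)-\mu(Q)|$. Here $\mu$, $h$ and the windows are those of $P$, and $Q$ ranges over rectangles.

3. The candidate *passes* if
$$\sum_j\beta_j^{m_0}\frac{D_P(2^js)}{2^js}\le\Delta \tag{2}$$
and
$$\sup_{Q\subset\mathcal W_P(3\kappa_0q)}|\hat\nu(Q)-\nu_P(Q)|\le\frac{q^4}{25\ell}. \tag{3}$$

The statistic $\Psi$ measures the evidence that the graph of $h$ misses $B$. Before normalization, its mean can be as large as order $m$ when the graph meets $B$, but its standard deviation is only $O(\sqrt m)$. Moreover, its mean is exactly symmetric about the graph of $h$. Condition (3) tests this symmetry, so the bias does not enter.

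**Proposition 1 (Scale test).** *There are absolute constants $c_0,C_0,C_1>0$ such that the following hold whenever $C_0\le\Delta\le c_0s$.*

1. *Under $P$, the candidate $P$ fails with probability at most $C\{\sqrt m+\log_+(\sqrt L/s)\}/\Delta$.*

2. *Suppose that $P$ and $P'$ both pass. Let $\Gamma$ be the half-open interval between $t$ and $h^{-1}h't$, and compute $V$ under $P$. If $s\le|\Gamma|<2s$, then every nonnegative unit vector satisfies*
$$\mathbf e(\Gamma)\le C_1\big\{\sqrt{s\Delta}+2^{-m}\mathbf e(\mathbb R)\big\}.$$

### 4.4 The estimator

In the first subsample, let $\hat H_a(y)$ count the records with $A=a$ and $Y\le y$. Let $\hat M_a(y)$ be the same count after keeping only the first $\min(N_{0k},N_{1k})$ records of each arm in each cell. Write $H_a$ and $M_a$ for their means under a candidate.

**Algorithm 2 (Preliminary estimator).** Let $K_*$ be a large absolute constant and $c_1=\min\{c_0,1/(4C_1^2)\}$. Put $m_*=\lceil\log_2(2+1/z)\rceil$ and $s_*=K_*(Lm_*)^{1/4}$. Retain each $P\in\mathcal P_{d,\epsilon}$ that meets three requirements.

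1. $\|\hat H_a-H_a\|_\infty$ and $\|\hat M_a-M_a\|_\infty$ are at most $K_*\sqrt n$ for $a=0,1$.
2. $P$ passes the scale test $(s,\lceil\log_2 2n\rceil,c_1s)$ for every power of two $s\ge K_*\sqrt L$.
3. $P$ passes the scale test $(s,m_*,c_0s_*^2/s)$ for every power of two $s\in[s_*,K_*\sqrt L)$.

Output the infimum of $G_0(t)$ over the retained candidates. Output $0$ if none is retained or if the subsamples need more than $n$ records.

**Algorithm 3 (Final estimator).** For $k=1,\dots,n$, apply Algorithm 2 to $k$ disjoint blocks of size $\lfloor n/k\rfloor$. Let $\mathcal I_k$ be the closed interval of radius $C_\epsilon k\sqrt{\rho_{n,d}}$ around a median of the outputs, for a large constant $C_\epsilon$. Take the least $k$ for which $[0,1]\cap\bigcap_{j\ge k}\mathcal I_j$ is nonempty, and take the midpoint of that set. Average over the Poisson sizes to obtain $\hat G_0(t)$. Define $\hat G_1(t)$ by exchanging the arms.

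**Theorem 1 (Upper bound).** *The estimators $\hat G_a(t)$ are jointly measurable in the data and $t$. For all $n,d\ge1$,*

$$\sup_{P\in\mathcal P_{d,\epsilon}}\ \sup_{a,t}\ E\{\hat G_a(t)-G_a(t)\}^2\le C_\epsilon\rho_{n,d}.$$

*On $\mathcal P^{[0,1]}_{d,\epsilon}$, the estimator $\hat\tau=\int_0^1(\hat G_0-\hat G_1)\,dt$ has mean-squared error at most $C_\epsilon\rho_{n,d}$.*

## 5 Lower bounds

The two hypotheses, $\theta=0$ and $\theta=1$, differ by a unit shift on a latent scale. Propensities are chosen so that a single record cannot reveal the shift. For $b\ge1$, let $f_b$ be the probability function on $\mathbb Z$ proportional to $e^{-|u|/b}$.

**Algorithm 4 (A cell of width $b$ under hypothesis $\theta$).**

1. Draw a center $v\in\mathbb Z$ with probability $\{f_b(v)+f_b(v+\theta)\}/2$.
2. Set the propensity to $f_b(v+\theta)/\{f_b(v)+f_b(v+\theta)\}$.
3. Give each unit the score $U=v+Z+Z'$, where $Z\sim f_b$ and $Z'$ is uniform on $[0,1/2]$, independently.
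4. Set $Y(0)=\varphi_0(U)$ and $Y(1)=\varphi_1(U+\theta)$, for fixed increasing functions $\varphi_0,\varphi_1$.

The least favorable prior uses order $\log n$ geometrically spaced widths. The narrowest $m\asymp\log(e+1/z)$ widths separate the targets. The others have negligible mass and serve to hide the pairs produced by the narrow cells.

**Theorem 2 (Lower bound).** *For all $n,d\ge1$, every estimator of $\tau$, and every estimator of $G_0(1/2)$, has worst-case mean-squared error at least $c_\epsilon\rho_{n,d}$ over $\mathcal P^{[0,1]}_{d,\epsilon}$. This remains true if the outcomes are required to have continuous distributions and to satisfy $Y(1)=h(Y(0))$ almost surely.*

## 6 Main rate and regimes

**Theorem 3 (Minimax rate).** *For every $\epsilon\in(0,1/2)$, $n,d\ge1$, $a\in\{0,1\}$ and $t\in\mathbb R$,*

$$\mathsf R_{n,d,\epsilon}\ \asymp_\epsilon\ \mathsf R^{a,t}_{n,d,\epsilon}\ \asymp_\epsilon\ \rho_{n,d}.$$

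*Consequently, for fixed $\epsilon$:*

1. *the risks tend to zero if and only if $d=o(n^2/\sqrt{\log n})$;*
2. *they are $O(1/n)$ if and only if $d=O(n/\log n)$;*
3. *for each fixed $\gamma>0$, they have order $1/n+d\log(en)/n^2$ uniformly over $d\le n^{2-\gamma}$.*

**Corollary 1 (Unbounded outcomes).** *Restrict $\mathcal P_{d,\epsilon}$ to laws whose arm-cell means lie in $[-M/2,M/2]$ and whose arm-cell variances are at most $M^2$. The minimax mean-squared error for $\tau$ lies between $c_\epsilon M^2\rho_{n,d}$ and $C_\epsilon M^2\sqrt{\rho_{n,d}}$. For fixed $M$ and $\epsilon$, it tends to zero if and only if $d=o(n^2/\sqrt{\log n})$.*

These are the moment conditions of CausalSmith [2026]. Under them, adding rank preservation raises the consistency threshold from $n\log n$ to $n^2/\sqrt{\log n}$.

## 7 Discussion and limitations

Nearly the whole benefit of effect homogeneity is available without naming the scale on which effects are constant. The remaining logarithmic cost is caused by cells that barely affect the estimand but dominate the matched pairs.

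### 7.1 Future work

Three questions remain open: whether a polynomial-time estimator attains $\rho_{n,d}$, the exact rate for $G_a$ in supremum norm, and the exact rate under the moment conditions of Corollary 1.

### 7.2 Limitations

Overlap is fixed, the constants are not optimized, and Assumption 3 is taken to hold exactly. That assumption is intended for real-valued outcomes. For a binary outcome taking both values in each arm, it forces a zero effect.

# Appendices

## A Empirical process lemmas

Every rectangle is a pointwise limit of rational rectangles, so the suprema over rectangles below are measurable. Let $\omega$ be any of the $\omega_i$, and put $\bar w_k=E\min(N_{0k},N_{1k})$.

**Lemma 2.**

(a) *If $f$ is Borel and $|f|\le1_{Q_*}$, then $E\sup_Q|\int_Qf\,d(\omega-\mu)|\le C\sqrt{\mu(Q_*)}$.*

(b) *$\Xi:=\sup_Q|\sqrt{\omega(Q)}-\sqrt{\mu(Q)}|$ satisfies $E\Xi^2\le CL$.*

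(c) *$E\|\hat H_a-H_a\|_\infty$ and $E\|\hat M_a-M_a\|_\infty$ are at most $C\sqrt n$.*

(d) *$\sqrt{w_k}\le\lambda_k\le C_\epsilon(\sqrt{w_k}+\bar w_k)$.*

*Proof.* (a) Symmetrize over the independent cells and condition on the points. Rectangles have VC dimension four, so Dudley's entropy bound gives $C\sqrt{\omega(Q_*)}$. Apply Jensen's inequality.

(b) Cut each axis into $O(n)$ single points and open intervals of marginal $\mu$-mass at most one. Every rectangle lies between two of the $O(n^4)$ grid rectangles whose masses differ by at most four. For a fixed $Q$, the count $\omega(Q)$ is a sum of independent Bernoulli variables. Chernoff's bound gives $P(|\sqrt{\omega(Q)}-\sqrt{\mu(Q)}|>u)\le2e^{-u^2}$. Hence $P(\Xi>2+u)\le Cn^4e^{-u^2}$. Integrate this bound.

(c) Each statistic is the counting function of $n_k$ independent draws from a law $\tilde F_k$, summed over cells. The $n_k$ are independent and have mean and variance at most $\lambda_k$. For $n_k=\min(N_{0k},N_{1k})$, the variance bound follows from Efron–Stein. Given the counts, the argument in (a) bounds the expected deviation by $C(\sum n_k)^{1/2}$. It remains to bound $\sum_k(n_k-En_k)\tilde F_k((-\infty,y])$. This is the average, over independent $Z_k\sim\tilde F_k$, of $\sum_k(n_k-En_k)1\{Z_k\le y\}$. Given the $Z_k$, the latter is a partial sum of independent centered variables. Doob's inequality bounds its expected supremum by $2\sqrt n$.

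(d) We have $w_k=(1-e^{-\lambda_k\pi_k})(1-e^{-\lambda_k(1-\pi_k)})\le\lambda_k^2$. If $\lambda_k\le1$, then $w_k\ge\epsilon\lambda_k^2/8$. If $\lambda_k>1$, split the cell's Poisson sample into $\lfloor\lambda_k\rfloor$ independent parts of mean at least one. Each part contains both arms with probability at least $\epsilon^2/4$, so $\bar w_k\ge\epsilon^2\lambda_k/8$. ∎

## B Proofs for upper bounds

### B.1 Proof of Lemma 1

Write $V(u,v)=V(I(u,v))$, $r_j=2^js$ and $\beta_j=\beta_j^m$. Take $c_\kappa\le1$.

**Step 1: slides.** A *slide* replaces $Q=I(u,v)\times I(u',v')$ by

$$SQ=I(u-1,v-1)\times I(u'+1,v'+1).$$

Suppose that both rectangles lie in $I(-N,N)^2$.

- If $gx>x$, then $SQ\subset K\times gK$ for $K=I(-N,N-1)$, and $R_g(SQ)=R_{\rm id}Q$.
- If $gx<x$, then $Q\subset K\times gK$ for $K=I(-N+1,N)$, and $R_gQ=R_{\rm id}(SQ)$.

In both cases $K$ is anchored at $x$ and $K\times gK\subset I(-N,N)^2$. Since $\mu$ is $R_{\rm id}$-invariant,

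$$|\mu(SQ)-\mu(Q)|\le\delta(|I(-N,N)|). \tag{4}$$

For $i\ge0$ define

$$E_i=V(-2^i,2^i),\quad O_i=V(0,2^i)-V(-2^i,0),\quad A_i=\|E_i\|,\quad\sigma_i=2^{-i}A_i,$$

$$o_i=4^{-i}\|O_i\|^2,\qquad\eta_i=2^{-i}\delta(A_i),\qquad\bar\eta_i=\sum_{k\ge0}4^{-k}\eta_{i+k}.$$

Note that $\bar\eta_{i+1}\le4\bar\eta_i$. In Steps 2 and 3, $N=2^i$, all rectangles lie in $I(-2N,2N)^2$, and $\delta_*=\delta(A_{i+1})=2N\eta_{i+1}$.

**Step 2: doubling.** Sliding $I(-N,N)^2$ a total of $N$ times and using (1) gives

$$|\langle V(-2N,0),V(0,2N)\rangle-A_i^2|\le N\delta_*. \tag{5}$$

Also $A_{i+1}^2=4\langle V(-2N,0),V(0,2N)\rangle+\|O_{i+1}\|^2$. Therefore

$$|\sigma_{i+1}^2-\sigma_i^2-o_{i+1}|\le2\eta_{i+1}. \tag{6}$$

For $i\ge1$ and integers $|\alpha|\le3$, put $B_\alpha=V((\alpha-1)N/2,(\alpha+1)N/2)$. By (4), inner products $\langle B_\alpha,B_{\alpha'}\rangle$ with the same value of $\alpha+\alpha'$ differ by at most $3N\delta_*$. Let

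$$X_2=B_2-2B_0+B_{-2},\qquad X_3=B_3-3B_1+3B_{-1}-B_{-3}.$$

Then $O_i=B_1-B_{-1}$ and $O_{i+1}=X_3+4O_i$. Collect the terms of $\langle X_3,O_i\rangle$ and of $\|X_2\|^2$ according to $\alpha+\alpha'$. In both cases the coefficients are those of $(y-y^{-1})^4$. Hence $\langle X_3,O_i\rangle\ge-CN\delta_*$, and

$$\|O_{i+1}\|^2\ge16\|O_i\|^2-CN\delta_* .$$

This says $o_i\le o_{i+1}/4+C\eta_{i+1}$. The $o_i$ are bounded, so iteration gives $o_i\le C\bar\eta_i$ for $i\ge1$. With (6),

$$|\sigma_{i+1}^2-\sigma_i^2|\le C\bar\eta_{i+1}\qquad(i\ge0). \tag{7}$$

**Step 3: comparison with an average.** For $i\ge1$, let

$$\bar V=N^{-2}\sum_jV(j-N,j+N),$$

where $j$ runs over the $N$ odd integers in $(-N,N)$.

Slide $I(0,N)\times I(-N,N)$ once and split off $I(-1,1)\times I(1-N,1+N)$. Slide the remainder twice, split off the next piece with first side $I(-1,1)$, and continue. Treat $I(-N,0)\times I(-N,N)$ in the same way with inverse slides. Fewer than $2N$ slides are used, so

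$$\langle E_0,\bar V\rangle\ge\sigma_i^2-2\delta_*/N .$$

For integers $|j|\le N$, put $\phi(j)=\|V(j-N,j+N)\|^2$ and $\bar\phi(j)=\phi(j)+\phi(-j)$. Sliding a square $k$ times and using $2\langle v,v'\rangle\le\|v\|^2+\|v'\|^2$ gives

$$2\bar\phi(j)\le\bar\phi(j-k)+\bar\phi(j+k)+4k\delta_*\qquad(|j|+k\le N).$$

Take $j\ge0$ maximizing $\bar\phi$, and $k=N-j$. This yields $\max\bar\phi\le\bar\phi(N)+4N\delta_*$. By (5), $\bar\phi(N)\le2A_i^2+2N\delta_*+\|O_{i+1}\|^2$. Jensen's inequality now gives

$$\|\bar V\|^2\le\frac{\max\bar\phi}{2N^2}\le\sigma_i^2+\frac{3\delta_*}N+2o_{i+1}.$$

Combining the two bounds with (7),

$$\|E_0-\bar V\|^2\le\sigma_0^2-\sigma_i^2+C\bar\eta_{i+1}\le C\sum_{k=0}^i\bar\eta_k. \tag{8}$$

**Step 4: growth.** We claim that if $i\le m$ and $\sigma_i\ge s/2$, then

$$A_{i+k}\le3^kA_i\quad\text{for all }k\ge0. \tag{9}$$

For $j\ge i$ we have $\delta(r_j)\le\mathcal Cr_j/\beta_j\le\mathcal Cr_j2^{(j-i)/4}$. By monotonicity,

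$$\delta(r)\le C\,\mathcal C\,r(r/r_i)^{1/4}\qquad(r\ge r_i/2). \tag{10}$$

The $A_k$ are bounded, so some $k\ge i$ maximizes $3^{-k}A_k$ over $k\ge i$. Suppose $k>i$. Then $A_{k+l}\le3^lA_k$ for $l\ge0$, and $A_k\ge3^{k-i}r_i/2$. Since $3^{5/4}<8$ and $3^{3/4}>2$, (10) gives

$$\frac{\bar\eta_k}{\sigma_k^2}\le C\,\mathcal C\,2^kA_k^{-3/4}r_i^{-1/4}\le C\,\frac{\mathcal C}s\big(2\cdot3^{-3/4}\big)^{k-i}\le Cc_\kappa .$$

But maximality also gives $\sigma_{k-1}\le2\sigma_k/3$. This contradicts (7) when $c_\kappa$ is small. So $k=i$, which proves (9).

Since $\sigma_0=A_0\ge|\Gamma|\ge s$, (9) gives $A_1\le3A_0$. Let $\Gamma'=I(-1,1)\setminus\Gamma$. One slide maps $\Gamma'\times\Gamma'$ to a rectangle with one side $\Gamma$ and the other inside $I(-2,2)$. Thus $|\Gamma'|^2\le A_1|\Gamma|+\delta(A_1)$. By (10), the ratio $y=A_0/s$ satisfies $y^2\le2\kappa^2+6\kappa y+Cy^{5/4}$. Hence $\sigma_0\le C_\kappa s$.

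**Step 5: conclusion.** Call $i$ *good* if $s/2\le\sigma_i\le2\sigma_0$. Put $\zeta_j=\delta(r_j)/r_j$. For good $i\le m$, (9) gives

$$\bar\eta_i\le2^{-i}\sum_{k\ge0}8^{-k}\delta(3^kA_i).$$

For each $k$, the least $j\ge i$ with $r_j\ge3^kA_i$ satisfies $2^{j-i}\le C_\kappa3^k$. The $k$th term is therefore at most $C_\kappa s(3^{3/2}/8)^k2^{-(j-i)/2}\zeta_j$. Summing over $k$,

$$\bar\eta_i\le C_\kappa s\sum_{j\ge i}2^{-(j-i)/2}\zeta_j .$$

Since $\sum_{i\le\min(j,m)}2^{-(j-i)/2}\le C\beta_j$, it follows that

$$\sum_{i\le m,\ i\text{ good}}\bar\eta_i\le C_\kappa s\,\mathcal C. \tag{11}$$

The index $0$ is good. If $0,\dots,i$ are good and $i\le m$, then (7) and (11) give $|\sigma_{i+1}^2-\sigma_0^2|\le C_\kappa s\mathcal C\le s^2/2$ for small $c_\kappa$. So $i+1$ is good. This proves the first assertion.

For the second, all coordinates are nonnegative, so

$$\mathbf e(\Gamma)\le\langle\mathbf e,E_0\rangle\le\|E_0-\bar V\|+\frac{\mathbf e(I(-2N,2N))}N .$$

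Apply (8) and (11). ∎

### B.2 Proof of Proposition 1

Let $C_*\ge1$ be the constant $C_\kappa$ of Lemma 1 for $\kappa=2$, and set $\kappa_0=8C_*$. The constant $c_0$ will be small, and $C_0$ and $C_1$ large, in terms of $\kappa_0$. We have

$$q\ge\sqrt L/2,\qquad C_0m\le\ell\Delta\le2c_0q\le q .$$

Use coordinates in which $P$ has $h={\rm id}$, and write $\beta_j=\beta_j^m$.

**Step 1: invariance.** Apply one transformation to the control axis and another to the treated axis. Doing so to $\xi,\xi',\omega_1$ leaves $\Psi$ unchanged. So $\Psi$ depends only on the weak orderings of finitely many coordinates, and is Borel.

With $R=R_{\rm id}$, we have $\delta_{g^{-1},gx}(R\omega;RQ_*)=\delta_{g,x}(\omega;Q_*)$. Hence $\Psi$ is also unchanged when $R$ is applied to $\xi,\xi',\omega_1$. Since $R\omega_1$ has the law of $\omega_1$, we get $\psi_P(R\xi,R\xi')=\psi_P(\xi,\xi')$. Thus, for every candidate, $\nu_P$ is invariant under that candidate's reflection.

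**Step 2: variance.** Empty rectangles give $\Phi=0$, so only sequences with $\Phi(\mathbf Q)\ge0$ matter. For these, each penalty term is at most $\ell\Delta\le q$. As $1/\beta_j\le2^j$, it follows that

$$\omega_1(Q_j)\le Cr_j^2,\qquad\mu(Q_j)\le Cr_j^2+2\Xi^2. \tag{12}$$

Put $\alpha=\sum_j\beta_j1_{Q_j}/r_j$. The coefficients at least halve at each step, so $\alpha^2\le4\sum_j\beta_j^21_{Q_j}/r_j^2$. Adding or deleting a point $\xi_0$ changes $\Phi(\mathbf Q)$ by at most $2\alpha(\xi_0)$.

Let $\Psi^{(k)}$ be the value after resampling cell $k$. Take $\mathbf Q$ arbitrarily close to optimal for the original data. Efron–Stein, (12) and Lemma 2(b) give

$$
(\ell\Delta)^2\operatorname{Var}\Psi\le(\ell\Delta)^2\sum_kE(\Psi-\Psi^{(k)})_+^2
\le C\sum_j\beta_j^2\Big(1+\frac{L}{r_j^2}\Big)\le Cm. \tag{13}
$$

**Step 3: proof of part 1.** By Lemma 2(a), the left side of (2) has mean at most $Cm_0\le C\{\sqrt m+\log_+(\sqrt L/s)\}$.

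For (3), decompose $\hat\nu(Q)-\nu_P(Q)$ as

$$\iint_{Q\times Q}\Psi\,d(\omega_2-\mu)\,d\omega_3+\iint_{Q\times Q}\Psi\,d\mu\,d(\omega_3-\mu)+\iint_{Q\times Q}(\Psi-\psi_P)\,d\mu\,d\mu .$$

The window has mass at most $Cq^2$. In each of the first two terms, condition on the other subsamples and apply Lemma 2(a) to the centered integral. The expected suprema are at most $Cq^3$. By (13), the third has expected supremum at most $Cq^4\sqrt m/(\ell\Delta)$. Since $1/q\le2/(\ell\Delta)$, Markov's inequality proves part 1.

**Step 4: local consequences of (2).** Suppose that $P$ and $P'$ pass. In the present coordinates $P'$ has transformation $T=h^{-1}h'$. For $r\ge s$, (2) implies

$$D_P(r)\le C\Delta r(r/s)^{1/4}\le r^2/2,$$

and likewise for $P'$.

Let $K$ be anchored at $t$, with $K\times TK\subset W_t(r)^2$ and $r\ge s$. Let $r'$ be the norm of $K$ under $P'$. If $r'\ge s$, then

$$r'^2=\mu'(K\times TK)\le\omega_2(K\times TK)+r'^2/2\le9r^2/2+r'^2/2 .$$

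So $r'\le3r$ in all cases, and

$$K\times TK\subset\mathcal W_{P'}(3r). \tag{14}$$

Since $\mu'$ is $R_T$-invariant, $\delta_{T,t}(\mu;W_t(r)^2)\le2D_P(r)+2D_{P'}(4r)$. Summing over scales gives $\mathcal C_{s,m_0}(T,t)\le14\Delta$.

Lemma 1 therefore applies to $(T,t)$ with $\kappa=2$. Let $I(u,v)$ refer to the orbit of $t$ under $T$. Taking $N=\ell$, $4\ell$ and $\ell/2$ gives

$$|I(-\ell,\ell)|\ge q,\qquad|I(-4\ell,4\ell)|\le\kappa_0q,\qquad
\mathbf e(I(-\ell,\ell))\ge\frac\ell2\big\{\mathbf e(\Gamma)-C\sqrt{s\Delta}\big\}. \tag{15}$$

Assume, for a contradiction, that the conclusion of part 2 fails. For large $C_1$, we then have $\mathbf e(I(-\ell,\ell))\ge\ell\,\mathbf e(\Gamma)/4$.

**Step 5: $\psi_P\le0.01$ if $B$ contains a diagonal point $(x,x)$.** By Lemma 2(b), $\Xi\le C\sqrt L$ with probability at least $199/200$. On this event, (12) gives $\mu(Q_j)\le Cr_j^2$ whenever $\Phi(\mathbf Q)\ge0$. Every $K$ anchored at $x$ with $K^2\subset Q_j$ then lies in $W_x(Cr_j)$. Since $\mu$ is symmetric,

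$$\delta_{{\rm id},x}(\omega_1;Q_j)\le2\sup_{Q\subset W_x(Cr_j)^2}|\omega_1(Q)-\mu(Q)| .$$

The right side has mean at most $Cr_j$. Thus $\psi_P\le1/200+Cm/(\ell\Delta)\le0.01$ for large $C_0$.

**Step 6: $\psi_P\ge0.99$ if $B\subset I(-3\ell,-\ell)\times I(\ell,3\ell)$.** Let $(x,gx)\in B$. The interval $(x,gx]$ contains $I(-\ell,\ell)$ and lies in $I(-3\ell,3\ell)$. By (15), its norm is in $[q,\kappa_0q]$.

Suppose that $\mathcal C_{q,m}(g,x)\le\ell\Delta$. Since $\ell\Delta\le2c_0q$, Lemma 1 applies with $\kappa=\kappa_0$ and $N=2^m$. It gives

$$\frac{\ell\,\mathbf e(\Gamma)}4\le\mathbf e((x,gx])\le C\ell\sqrt{s\Delta}+2^{-m}\mathbf e(\mathbb R).$$

For large $C_1$ this contradicts the assumption made in Step 4. Hence $\mathcal C_{q,m}(g,x)>\ell\Delta$ for every such $(g,x)$.

Choose $Q_j=W_t((1+\kappa_0)r_j)^2$. This rectangle contains $W_x(r_j)^2$ for every such $x$, because $|(x,t]|\le\kappa_0q$. Its $\mu$-mass is at most $4(1+\kappa_0)^2r_j^2$. With $D_j=\sup_{Q\subset Q_j}|\omega_1(Q)-\mu(Q)|$, we obtain

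$$\Phi(\mathbf Q)\ge\ell\Delta-3\sum_j\beta_jD_j/r_j .$$

Lemma 2(a) gives $\psi_P\ge1-Cm/(\ell\Delta)\ge0.99$.

**Step 7: the contradiction.** Slide $Q^0=I(-\ell,\ell)^2$ a total of $2\ell$ times, reaching $Q^1=I(-3\ell,-\ell)\times I(\ell,3\ell)$. Put $\mathsf m=\mu(Q^0)\ge q^2$.

By symmetry, at most half of the mass of $Q^0$ lies strictly on either side of the diagonal. So the pairs $(\xi,\xi')$ whose rectangle $B$ meets the diagonal have at least half of the product mass. Step 5 gives $\nu_P(Q^0)\le0.51\,\mathsf m^2$.

The bound $\mathcal C_{s,m_0}(T,t)\le14\Delta$ implies $\delta_{T,t}(\mu;W_t(\kappa_0q)^2)\le C\Delta q$. By (4),

$$\mu(Q^1)\ge\mathsf m-C\ell\Delta q\ge\mathsf m-Cc_0q^2\ge0.99\,\mathsf m .$$

Step 6 gives $\nu_P(Q^1)\ge0.97\,\mathsf m^2$. Thus

$$\nu_P(Q^1)-\nu_P(Q^0)\ge0.46\,q^4 .$$

On the other hand, $\nu_P$ is $R_{\rm id}$-invariant. As in Step 1 of Appendix B.1, each slide therefore changes $\nu_P$ by $\pm\{\nu_P(Q)-\nu_P(R_TQ)\}$, for some $Q\subset K\times TK\subset W_t(\kappa_0q)^2$ with $K$ anchored at $t$. By (14), both $Q$ and $R_TQ$ lie in the regions tested by (3) for $P$ and for $P'$. Since $\nu_{P'}(Q)=\nu_{P'}(R_TQ)$, the change is at most $4q^4/(25\ell)$. The total over $2\ell$ slides is at most $0.32\,q^4$, a contradiction. ∎

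### B.3 Proof of Theorem 1

**Measurability.** Apply transformations to the two outcome axes, and move $t$ and all candidates accordingly. This preserves the model class, every requirement of Algorithm 2, and the values $G_0(t)$. The output therefore depends only on the cells, the treatments, the Poisson sizes, the weak ordering of the control outcomes together with $t$, and the weak ordering of the treated outcomes. Hence it is jointly Borel, and so is the output of Algorithm 3.

**The true candidate is retained.** For large $K_*$, every test in Algorithm 2 satisfies $C_0\le\Delta\le c_0s$. By Lemma 2(c), requirement 1 fails with probability at most $C/K_*$. By Proposition 1, summing over powers of two, requirements 2 and 3 fail with probability at most

$$
\sum_{s\ge K_*\sqrt L}\frac{C\sqrt L}s+\sum_{s<K_*\sqrt L}\frac{Cs\{\sqrt{m_*}+\log_+(\sqrt L/s)\}}{K_*^2\sqrt{Lm_*}}\le\frac C{K_*}.
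$$

Choose $K_*$ so that the total failure probability is at most $1/16$.

**Two retained candidates are close.** Let $P,P'$ be retained, and let $\Gamma$ be as in Proposition 1. Take $\mathbf e=d^{-1/2}(1,\dots,1)$. By Lemma 2(d), $\mathbf e(\mathbb R)\le n/\sqrt d$. We claim that

$$\mathbf e(\Gamma)\le C\big(s_*+2^{-m_*}n/\sqrt d\big). \tag{16}$$

This is immediate if $|\Gamma|<2s_*$. Otherwise choose a power of two $s>s_*$ with $s\le|\Gamma|<2s$. Suppose $s\ge K_*\sqrt L$. Apply Proposition 1 to requirement 2, using the unit vector $V(\Gamma)/|\Gamma|$ and the bound $|\mathbb R|\le\sqrt n$. This gives $s\le s/2+C_1$, which is impossible for large $K_*$. So $s<K_*\sqrt L$, and Proposition 1 applied to requirement 3 gives (16).

Next, $M_0(y)=M_1(hy)=\sum_k\bar w_kF_k((-\infty,y])$, and the same identity holds for $P'$. Requirement 1 therefore gives

$$\sum_k\bar w_kF_k(\Gamma)=|M_1(ht)-M_1(h't)|\le4K_*\sqrt n .$$

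Also $(n/6)G_0(t)=H_0(t)+H_1(ht)$. Requirement 1, Lemma 2(d) and (16) yield

$$
|G_0(t)-G_0'(t)|\le\frac6n\Big\{4K_*\sqrt n+\sum_k\lambda_kF_k(\Gamma)\Big\}
\le C_\epsilon\Big\{\frac1{\sqrt n}+\frac{\sqrt d}n(Lm_*)^{1/4}+2^{-m_*}\Big\}.
$$

The middle term equals $\sqrt z\,m_*^{1/4}$, and $2^{-m_*}\le\sqrt z$. The left side is also at most one. So Algorithm 2 has error at most $C_\epsilon\sqrt{\rho_{n,d}}$ with probability at least $7/8$. Bounded $n$ is covered by enlarging the constant.

**Mean-squared error.** The function $z\sqrt{\log(e+1/z)}$ is increasing, and its ratio to $z$ is decreasing. Hence $\rho_{\lfloor n/k\rfloor,d}\le4k^2\rho_{n,d}$. A binomial tail bound shows that $\mathcal I_k$ misses $G_0(t)$ with probability at most $2^{-k/2}$. The interval $\mathcal I_n$ contains $[0,1]$.

If every $\mathcal I_j$ with $j\ge k$ covers $G_0(t)$, the selected midpoint lies in $\mathcal I_k$. The error therefore exceeds $2C_\epsilon k\sqrt{\rho_{n,d}}$ with probability at most $C2^{-k/2}$. Summing over $k$ bounds the mean-squared error. Averaging over the Poisson sizes cannot increase it. Finally, $\tau=\int_0^1(G_0-G_1)\,dt$ on $\mathcal P^{[0,1]}_{d,\epsilon}$, and Minkowski's inequality gives the bound for $\hat\tau$. ∎

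## C Proofs for lower bounds

We prove Theorem 2. Constants in this appendix may depend on $\epsilon$.

**Step 1: reductions.** Use one cell with propensity $1/2$ and $Y(1)=Y(0)/2$. Let $Y(0)$ have density $1+u$ on $[0,1/2]$ and $1-u$ on $(1/2,1]$. Comparing $u=0$ with $u=c/\sqrt n$ gives the lower bound $c/n$ for both targets. This settles bounded $n$. It also settles $d<n/L$, where $\rho_{n,d}\le C/n$.

Fix a small $z_0>0$. If $z>z_0$, use only $\lfloor z_0n^2/\sqrt L\rfloor$ cells; the benchmark is then still bounded below by a constant. We may therefore assume that $n$ is large, $d\ge n/L$ and $z\le z_0$. It suffices to prove a lower bound of order $z\sqrt{\log(1/z)}$, which is at least $c/n$ in this range.

**Step 2: the priors.** Let

$$J=\lfloor(\log_2n)/40\rfloor,\qquad m=\min\big\{\lfloor J/2\rfloor,\ \lfloor\tfrac14\log_2(1/z)\rfloor\big\}.$$

Then $J\asymp L$ and $m\asymp\log(1/z)$. For a small constant $\eta\in(0,1)$ and $j=1,\dots,J$, put

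$$b_j=b_02^j,\qquad\alpha_j=\eta\Big\{\frac{J+1-j}J+\sqrt{\frac Jm}\,1(j\le m)\Big\},\qquad
d_j=\begin{cases}\lfloor d/(4m)\rfloor,&j\le m,\\ \lfloor\sqrt n\rfloor,&j>m.\end{cases}$$

Choose $b_0\ge1$ so large that the propensities in Algorithm 4 lie in $[\epsilon,1-\epsilon]$. This is possible because their odds lie in $[e^{-1/b_0},e^{1/b_0}]$.

Level $j$ consists of $d_j$ independent cells of width $b_j$. Each has mass $\gamma_j/(2n)$, where $\gamma_j=b_j\sqrt{\alpha_j/d_j}$. Fewer than $d$ cells are used. Their labels are assigned uniformly at random.

The levels $j\le m$ have total mass at most $C2^m\sqrt z\le Cz_0^{1/4}\le1/2$. The other levels have total mass $o(1)$. One further cell, with a fixed label and propensity $1/2$, receives the remaining mass.

Let $\iota=n^{-2}$. Choose increasing homeomorphisms $\varphi_0:\mathbb R\to(\iota,1)$ and $\varphi_1:\mathbb R\to(\iota,2\iota)$, with $\varphi_0(1/2)=2\iota$ and $\varphi_0(1)=1-\iota$. In the further cell, let $Y(0)=Y(1)$ be uniform on $(0,\iota)$. Define

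$$
h_\theta(y)=\begin{cases}y,&y\le\iota,\\ \varphi_1(\varphi_0^{-1}(y)+\theta),&\iota<y<1,\\ y-1+2\iota,&y\ge1.\end{cases}
$$

Every realized law lies in $\mathcal P^{[0,1]}_{d,\epsilon}$, has continuous outcome distributions, and satisfies $Y(1)=h_\theta(Y(0))$.

**Step 3: separation.** Let $\mathsf p$ be the population probability that a unit belongs to a level cell and has $v+Z\ge1$. Then $G_0(1/2)=1-\mathsf p$ and $|\tau+\mathsf p|\le3\iota$.

Passing from $\theta=0$ to $\theta=1$ moves half of the law of the center down by one. In a cell of width $b$, this lowers the prior mean of $P(v+Z\ge1)$ by $(f_b*f_b)(1)/2\ge c/b$. So the prior means of $\mathsf p$ differ by at least

$$\frac cn\sum_{j\le m}\sqrt{\alpha_jd_j}\ \ge\ c\sqrt\eta\,\frac{\sqrt d}n(Jm)^{1/4}.$$

The square of this quantity has order $\eta z\sqrt{\log(1/z)}$. The prior variance of $\mathsf p$ is at most $\sum_j\alpha_jb_j^2/n^2=o(1/n)$. Each prior thus concentrates both targets within a vanishing fraction of the separation.

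**Step 4: reduction to pairs.** Give the statistician a Poisson$(2n)$ sample, which contains $n$ records with probability tending to one. The further cell has the same law under both hypotheses. Labels and the variables $Z'$ carry no information. The data therefore reduce to the multiset of contents of the occupied level cells. A record is now an arm $A$ together with an integer $u=v+Z+\theta A$.

A cell at level $j$ has Poisson$(\gamma_j)$ records. Put $f=f_{b_j}$. Averaged over the center, a single record has probability

$$\frac12\sum_vf(v+\theta A)f(u-v-\theta A)=\frac12(f*f)(u),$$

which does not depend on $\theta$. Two records have joint law

$$
k_j^\theta\big((A,u),(A',u')\big)=\sum_v\frac{f(v+\theta A)f(v+\theta A')}{2\{f(v)+f(v+\theta)\}}\,f(u-v-\theta A)\,f(u'-v-\theta A').
$$

Replace each cell by two independent sources. The first produces a singleton with probability $\gamma_je^{-\gamma_j}$. The second produces a Poisson$(\gamma_j^2e^{-\gamma_j}/2)$ number of pairs with law $k_j^\theta$. Comparing the probabilities of no output, one singleton and one pair shows that this changes the law by $O(\gamma_j^3)$ in total variation. The total error is at most

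$$C\sum_jd_j\gamma_j^3=C\sum_j\alpha_j^{3/2}b_j^3d_j^{-1/2}\le CL^2n^{3/40-1/4}=o(1).$$

In the modified experiment, the singletons are independent of the pairs and have the same law under both hypotheses. The pairs form a Poisson process with intensity

$$\Lambda^\theta=\sum_j\tfrac12e^{-\gamma_j}\alpha_jb_j^2\,k_j^\theta .$$

By the Hellinger formula for Poisson processes, the squared total variation between the two pair processes is at most $\sum(\Lambda^1-\Lambda^0)^2/\Lambda^0$, summed over pairs of records.

**Step 5: the pair divergence.** Each of the five factors in $k_j^\theta$ changes by a ratio within $e^{\pm1/b_j}$ when $\theta$ changes. Hence $|k_j^1-k_j^0|\le Ck_j^0/b_j$. Put $K_j=b_j^2k_j^0$ and $\varrho=\max(|u|,|u'|)$. Since $f_b(u)\asymp b^{-1}e^{-|u|/b}$,

$$K_j\le Ce^{-\varrho/(2b_j)},\qquad K_j\ge c\quad\text{if }\varrho\le b_j .$$

For $1\le i\le J$, consider the shell $b_{i-1}<\varrho\le b_i$, with the lower constraint dropped when $i=1$. It contains at most $Cb_i^2$ points. On it,

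$$\Lambda^0\ge c\sum_{j\ge i}\alpha_j\ge c\eta\,\frac{(J+1-i)^2}J,$$

and

$$|\Lambda^1-\Lambda^0|\le\frac C{b_i}\sum_j\alpha_j2^{-|i-j|}\le\frac{C\eta}{b_i}\Big\{\frac{J+1-i}J+\sqrt{\frac Jm}\,2^{-(i-m)_+}\Big\}.$$

The shells together therefore contribute at most

$$C\eta\sum_{i=1}^J\Big\{\frac1J+\frac{J^2\,4^{-(i-m)_+}}{m(J+1-i)^2}\Big\}\le C\eta .$$

The last step uses $m\le J/2$, which gives $J/(J+1-i)\le2\{1+(i-m)_+\}$.

On $\varrho>b_J$, Cauchy–Schwarz bounds the summand by $C\sum_j\alpha_jk_j^0$. This region contributes at most $C\sum_j\alpha_j2^{-(J-j)}\le C\eta$.

Choose $\eta$ small. For large $n$, the two mixtures of $n$-sample laws are then within $1/2$ in total variation. By Step 3, each prior puts probability at least $7/8$ within a quarter of the separation from its mean target. An estimator with error below a quarter of the separation would identify $\theta$ on those events. So under one of the two priors, the error is at least a quarter of the separation with probability at least $1/8$. This gives the lower bound $cz\sqrt{\log(1/z)}$ for both targets. ∎

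## D Proofs of the main results

*Proof of Theorem 3.* The upper bounds are Theorem 1 and the lower bounds are Theorem 2. Translating the outcomes and exchanging the arms transfers the lower bound from $G_0(1/2)$ to any $G_a(t)$.

The function $z\sqrt{\log(e+1/z)}$ tends to zero exactly when $z$ does, which proves part 1. It is increasing, and at $z=C/(n\sqrt L)$ it is asymptotic to $C/n$ for every fixed $C>0$. This proves part 2. If $d\le n^{2-\gamma}$, then $\log(e+1/z)\asymp_\gamma L$, which proves part 3. ∎

*Proof of Corollary 1.* For the lower bound, apply $y\mapsto M(y-1/2)$ to both outcomes in Theorem 2.

For the upper bound, the moment conditions give $EY(a)^2\le5M^2/4$. Use $\int_{-K}^K(\hat G_0-\hat G_1)\,dt$ with $K=M\rho_{n,d}^{-1/4}$. The truncation error is at most

$$\sum_aE(|Y(a)|-K)_+\le CM^2/K .$$

By Theorem 1 and Minkowski's inequality, the estimation error has $L^2$ norm at most $C_\epsilon K\sqrt{\rho_{n,d}}$. Both terms are at most $C_\epsilon M\rho_{n,d}^{1/4}$. ∎
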